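\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}

\title{Nonconvex Nonsmooth Low-Rank Minimization\\ without Subdifferential Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iteratively Reweighted Nuclear Norm (IRNN) algorithm of Lu, Tang, Yan and Lin minimizes a smooth loss plus a concave penalty on the singular values. Their main theorem says that the objective decreases and that every accumulation point is stationary. The usual route to stationarity goes through subdifferential formulas for functions of singular values. We give a short proof that needs no such formula. Its only tools from matrix analysis are the singular value decomposition and the Lipschitz continuity of singular values. The key step is to take difference quotients backward at the kinks of the penalty, where concavity then gives a lower bound. The proof covers every penalty of the original theorem, including those with kinks or with infinite slope at zero.
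\end{abstract}

\section{Introduction}

We study the low-rank problem
\begin{equation}\label{eq_pro}
\min_{\X\in\mathbb{R}^{m\times n}} F(\X)=\sum_{i=1}^m g(\sigma_i(\X))+f(\X),
\end{equation}
where $m\leq n$ and $\sigma_1(\X)\geq\cdots\geq\sigma_m(\X)$ are the singular values of $\X$. The assumptions are those of Lu, Tang, Yan and Lin \cite{lu14}, who write $g_\lambda$ for $g$.
\begin{itemize}
\item[\textbf{A1}] The penalty $g:[0,\infty)\to[0,\infty)$ is a continuous nondecreasing concave function. It need not be differentiable or have finite slope at $0$.
\item[\textbf{A2}] The loss $f$ is nonnegative and differentiable, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm. No convexity is required.
\item[\textbf{A3}] The objective is coercive: $F(\X)\to\infty$ as $\|\X\|_F\to\infty$.
\end{itemize}
Two penalties show the difficulties that \textbf{A1} allows. The Capped $L_1$ penalty $\lambda\min(x,\gamma)$ has a kink. The $L_p$ penalty $\lambda x^p$, $0<p<1$, makes $F$ non-Lipschitz.

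The Iteratively Reweighted Nuclear Norm (IRNN) algorithm for (\ref{eq_pro}) was introduced in \cite{lu14} and extended to several blocks of variables in \cite{lu16}. The main result of \cite{lu14}, Theorems 1 and 2 there, is that IRNN decreases $F$ and that its accumulation points are stationary. The proof takes a limit in the optimality condition of a weighted nuclear norm problem. This requires the subdifferential of the nonconvex function $\sum_i w_i\sigma_i(\X)$ to be closed jointly in $(\X,w)$, and its limiting elements to be subgradients of $\sum_i g(\sigma_i(\X))$. Both facts are used there without proof, and the weights may tend to infinity.

A common way to justify such steps is to combine the closed form of the subproblem \cite{cdc} with the subdifferential formulas of Lewis and Sendov \cite{ls}. Wang, Wang and Yang \cite{wwy} do so for a smoothed variant of IRNN with the $L_p$ penalty. Much of the work then lies in the formulas. The shortest derivation we know is due to Drusvyatskiy and Kempton \cite{dk}. It combines von Neumann's trace inequality with a description of subgradients by Moreau envelopes, and reaches Clarke subgradients through limits and convex hulls. For special penalties such as $(x+\varepsilon)^p$, the Kurdyka--\L{}ojasiewicz property even gives convergence of the whole sequence \cite{chen}, under further assumptions on $f$.

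Another approach, the closest to ours, is the analysis of successive upper-bound minimization by Razaviyayn, Hong and Luo \cite[Theorem 1]{rhl}. They take the limit in function values, and their proof is very short. However, their surrogate must be jointly continuous and must have the same directional derivatives as the objective. The first condition fails for $L_p$, and the second for Capped $L_1$.

In this paper we prove both theorems of \cite{lu14} in full generality. The proof uses no subdifferential calculus, no trace inequality, no closed form of the subproblem and no ordering of the weights. We borrow the limit in function values from \cite{rhl}. It shows that an accumulation point minimizes an \emph{upper} bound of $F$, whereas stationarity asks for a \emph{lower} bound on difference quotients of $F$. Our contribution is a direct passage from one to the other: we shift the base point of the quotient so that singular values move into the kinks of $g$ instead of out of them. The devices involved are not new in themselves. Backward quotients appear for smooth functions in \cite[Proposition 1]{rhl}. Shifts proportional to the step length define the Michel--Penot derivative \cite{mp}, which was computed for eigenvalues in \cite{hl}.

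\section{Nonconvex Nonsmooth Low-Rank Minimization}

This section fixes the definitions and recalls the algorithm. Throughout, $\infty\cdot 0=0$.

\subsection{Supergradients and Stationary Points}

\begin{defi}
For $x>0$, the set $\partial g(x)$ of supergradients consists of the real numbers $w$ with
\begin{equation}\label{eq_super}
g(y)\leq g(x)+w(y-x)\quad\text{for all } y\geq0.
\end{equation}
At the origin, $\partial g(0)=\{g'(0)\}$, where $g'(0)\in[0,\infty]$ is the right derivative.
\end{defi}
The choice at the origin is that of \cite[Table 1]{lu14}. By concavity, $g'(0)=\sup_{y>0}(g(y)-g(0))/y$, so (\ref{eq_super}) also holds at $x=0$. Taking $y>x$ and $y=0$ in (\ref{eq_super}) gives
\begin{equation}\label{eq_bound}
0\leq w\leq\frac{g(x)-g(0)}{x}\leq g'(0)\qquad\text{for } x>0,\ w\in\partial g(x).
\end{equation}
Being concave, $g$ is Lipschitz near each $x>0$. We call $x>0$ a \emph{kink} if $g$ is not differentiable at $x$. At all other points, including $0$, we have $\partial g(x)=\{g'(x)\}$.

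Stationarity is written in \cite{lu14} as $\mathbf{0}\in\partial F(\X^*)$. The subdifferential is not named, but the proof refers to Clarke's book. We use Clarke's notion, in the form that applies to any continuous function \cite[Section 2.4]{clarke}. Section \ref{sec_ex} shows that the theorem is false for the smaller Fr\'echet and limiting subdifferentials.

\begin{defi}
A vector $v$ is tangent to a set $C$ at $x\in C$ if, for all sequences $x_j\to x$ in $C$ and $t_j\downarrow0$, there are $v_j\to v$ with $x_j+t_jv_j\in C$. The point $\X^*$ is stationary, written $\mathbf{0}\in\partial F(\X^*)$, if $\beta\geq0$ for every $(\E,\beta)$ tangent to the epigraph of $F$ at $(\X^*,F(\X^*))$.
\end{defi}
To prove stationarity, it suffices to find for each $\E$ a sequence $t\downarrow0$ and points $\Z_t\to\X^*$ such that
\begin{equation}\label{eq_goal}
\liminf_{t}\frac{F(\Z_t+t\E_t)-F(\Z_t)}{t}\geq0\qquad\text{whenever } \E_t\to\E.
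\end{equation}
Indeed, if $(\E,\beta)$ is tangent, the definition applied to $(\Z_t,F(\Z_t))$ gives $(\E_t,\beta_t)\to(\E,\beta)$ with the quotient at most $\beta_t$. Hence $\beta\geq0$. For locally Lipschitz $F$, (\ref{eq_goal}) is the familiar condition that Clarke's directional derivative $F^\circ(\X^*;\E)$ be nonnegative.

\subsection{Iteratively Reweighted Nuclear Norm}

Fix $\mu>L$. Given $\X^k$, write $\sigma_i^k=\sigma_i(\X^k)$, choose weights $w_i^k\in\partial g(\sigma_i^k)$, and put
\begin{equation}\label{eq_model}
q_k(\X)=\sum_{i=1}^m w_i^k\bigl(\sigma_i(\X)-\sigma_i^k\bigr)+\langle\nabla f(\X^k),\X-\X^k\rangle+\frac{\mu}{2}\|\X-\X^k\|_F^2.
\end{equation}
Up to an additive constant, this is the objective of the subproblem in \cite{lu14}. A weight $w_i^k=\infty$ occurs only when $\sigma_i^k=0$, and it imposes $\sigma_i(\X)=0$. The function $q_k$ is lower semicontinuous and coercive, and $q_k(\X^k)=0$, so it has a minimizer. In practice one is computed by weighted singular value thresholding \cite{cdc}, but any minimizer will do.

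\begin{algorithm}[ht]
\caption{IRNN \cite{lu14}}\label{alg}
\textbf{Input:} $\mu>L$ and $\X^0$.\\
\textbf{for} $k=0,1,2,\ldots$ \textbf{do}
\begin{enumerate}
\item Choose any $w_i^k\in\partial g(\sigma_i(\X^k))$, $i=1,\ldots,m$.
\item Let $\X^{k+1}$ be any global minimizer of $q_k$.
\end{enumerate}
\textbf{end for}
\end{algorithm}

If the very first weights are set in some other way, we discard the starting point and renumber the iterates.

\section{Convergence Analysis}

We begin with two classical estimates, the first of which is due to Weyl.

\begin{lem}
For all $\X,\Y\in\mathbb{R}^{m\times n}$ and all $i$,
\begin{gather}
|\sigma_i(\Y)-\sigma_i(\X)|\leq\|\Y-\X\|_F,\label{eq_weyl}\\
|f(\Y)-f(\X)-\langle\nabla f(\X),\Y-\X\rangle|\leq\frac{L}{2}\|\Y-\X\|_F^2.\label{eq_taylor}
\end{gather}
\end{lem}
\textbf{Proof.} We have $\sigma_i(\X)=\max_{\dim S=i}\min_{u\in S,\|u\|=1}\|\X u\|$, and replacing $\X$ by $\Y$ changes each $\|\X u\|$ by at most $\|\Y-\X\|_F$. This gives (\ref{eq_weyl}). For (\ref{eq_taylor}), integrate $\langle\nabla f(\X+\tau(\Y-\X))-\nabla f(\X),\Y-\X\rangle$ over $0\leq\tau\leq1$ and use \textbf{A2}. $\hfill\blacksquare$

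\begin{theo}\label{thm_desc}
Under \textbf{A1} and \textbf{A2}, the iterates of Algorithm \ref{alg} satisfy:
\begin{enumerate}[(1)]
\item $F(\X^k)-F(\X^{k+1})\geq\frac{\mu-L}{2}\|\X^{k+1}-\X^k\|_F^2$;
\item $\X^{k+1}-\X^k\to\mathbf{0}$;
\item if \textbf{A3} holds, $\{\X^k\}$ is bounded.
\end{enumerate}
\end{theo}
\textbf{Proof.} By (\ref{eq_super}), (\ref{eq_taylor}) and the choice of $\X^{k+1}$, for every $\X$,
\begin{equation}\label{eq_chain}
F(\X^{k+1})-F(\X^k)+\frac{\mu-L}{2}\|\X^{k+1}-\X^k\|_F^2\leq q_k(\X^{k+1})\leq q_k(\X).
\end{equation}
As in \cite{lu14}, taking $\X=\X^k$ gives the first claim. Since $F\geq0$, the values $F(\X^k)$ converge, which gives the second. The third follows from $F(\X^k)\leq F(\X^0)$. $\hfill\blacksquare$

\begin{theo}\label{thm_stat}
Under \textbf{A1} and \textbf{A2}, every accumulation point $\X^*$ of $\{\X^k\}$ is stationary for (\ref{eq_pro}). If no singular value of $\X^*$ is a kink, then $\X^*$ is even Fr\'echet stationary: $F(\X)\geq F(\X^*)-o(\|\X-\X^*\|_F)$ as $\X\to\X^*$.
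\end{theo}
\textbf{Proof.} Let $s=\sigma(\X^*)$ be the vector of singular values of $\X^*$.

\medskip\noindent
\emph{Step 1: take the limit in (\ref{eq_chain}).} Pass to a subsequence with $\X^k\to\X^*$. If $s_i>0$, the weights $w_i^k$ are eventually bounded by (\ref{eq_bound}). We may thus assume $w_i^k\to w_i$, and the limit of (\ref{eq_super}) gives $w_i\in\partial g(s_i)$. If $s_i=0$, put $w_i=g'(0)$. Then $w_i^k(\sigma_i(\X)-\sigma_i^k)\leq w_i\sigma_i(\X)$, again by (\ref{eq_bound}). The left side of (\ref{eq_chain}) tends to $0$, so for every $\X$,
\begin{equation}\label{eq_limit}
\sum_{i=1}^m w_i\bigl(\sigma_i(\X)-s_i\bigr)+\langle\nabla f(\X^*),\X-\X^*\rangle+\frac{\mu}{2}\|\X-\X^*\|_F^2\geq0.
\end{equation}

\medskip\noindent
\emph{Step 2: test (\ref{eq_limit}) in one direction.} Fix $\E$ and any sequence $t\downarrow0$. Take singular value decompositions
\[
\X^*+t\E=\U_t\Diag(s+td^t)\V_t^T,
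\]
where $s+td^t=\sigma(\X^*+t\E)$, and $\U_t$ and $\V_t$ each have $m$ orthonormal columns. The vectors $d^t$ are bounded by (\ref{eq_weyl}). Along a subsequence, $(\U_t,\V_t,d^t)\to(\U,\V,d)$, and so $\X^*=\U\Diag(s)\V^T$.

Call a vector \emph{ordered} if it is nonnegative and nonincreasing. Since $s+td^t$ is ordered, we have $d_i\geq d_{i+1}$ when $s_i=s_{i+1}$, and $d_i\geq0$ when $s_i=0$. Hence $s+td$ is ordered for small $t$, and it is the vector of singular values of
\begin{equation}\label{eq_curve}
\U_t\Diag(s+td)\V_t^T=\X^*+t\E+o(t).
\end{equation}
Insert this matrix in (\ref{eq_limit}), divide by $t$ and let $t\downarrow0$. This gives
\begin{equation}\label{eq_dir}
\sum_{i=1}^m w_id_i+\langle\nabla f(\X^*),\E\rangle\geq0.
\end{equation}
No term is $-\infty$, because $w_i=\infty$ implies $s_i=0$ and so $d_i\geq0$.

\medskip\noindent
\emph{Step 3: step back at the kinks.} Put $a_i=d_i$ if $s_i$ is a kink and $a_i=0$ otherwise. We prove (\ref{eq_goal}) for
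\[
\Z_t=\U\Diag(s-ta)\V^T=\X^*-t\,\U_t\Diag(a)\V_t^T+o(t).
\]
Let $\E_t\to\E$. By (\ref{eq_curve}),
\[
\Z_t+t\E_t=\U_t\Diag(s+td-ta)\V_t^T+o(t).
\]
On each block of equal $s_i$, the vector $d-a$ equals either $d$ or $0$, so $s+td-ta$ is ordered for small $t$. By (\ref{eq_weyl}), $\sigma_i(\Z_t+t\E_t)=s_i+td_i-ta_i+o(t)$. For small $t$, the singular values of $\Z_t$ are the numbers $s_i-ta_i$ in some order. Together with (\ref{eq_taylor}), this gives
\begin{equation}\label{eq_diff}
F(\Z_t+t\E_t)-F(\Z_t)=\sum_{i=1}^m\Delta_i+t\langle\nabla f(\X^*),\E\rangle+o(t),
\end{equation}
where $\Delta_i=g(\sigma_i(\Z_t+t\E_t))-g(s_i-ta_i)$. There are two cases.
\begin{itemize}
\item If $s_i$ is a kink, the Lipschitz continuity of $g$ near $s_i$ and (\ref{eq_super}) give
\[
\Delta_i=g(s_i)-g(s_i-td_i)+o(t)\geq tw_id_i+o(t).
\]
\item Otherwise $\Delta_i=g(s_i+td_i+o(t))-g(s_i)$ and $w_i=g'(s_i)$. Hence $\Delta_i/t\to w_id_i$, except possibly when $w_i=\infty$ and $d_i=0$. In that case $s_i=0$, so $\Delta_i\geq0=w_id_i$ by monotonicity.
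\end{itemize}
Thus $\liminf_t\Delta_i/t\geq w_id_i$ for every $i$. Now (\ref{eq_dir}) and (\ref{eq_diff}) give (\ref{eq_goal}), and $\X^*$ is stationary.

Finally, suppose that no $s_i$ is a kink, so that $\Z_t=\X^*$. If Fr\'echet stationarity failed, there would be $c>0$, a sequence $t\downarrow0$ and matrices $\E_t\to\E$ of norm one with $F(\X^*+t\E_t)-F(\X^*)\leq-ct$. Starting Step 2 from this sequence, we would contradict (\ref{eq_goal}). $\hfill\blacksquare$

\medskip
Inequality (\ref{eq_limit}) says that $-\nabla f(\X^*)$ is a proximal subgradient at $\X^*$ of $\sum_iw_i\sigma_i(\cdot)$, with $w_i\in\partial g(\sigma_i(\X^*))$. So Step 1 alone yields the relation at which the argument of \cite{lu14} arrives. Steps 2 and 3 supply the passage to $\mathbf{0}\in\partial F(\X^*)$, and take the place of the formulas in \cite{ls,dk}.

\section{Extension to Other Problems}

Section 4 of \cite{lu14} also states the two theorems for
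\[
F(\X)=\sum_{i=1}^m g_i(\sigma_i(\X))+f(\X),
\]
provided that $v_1\leq\cdots\leq v_m$ for all $\X$ and all $v_i\in\partial g_i(\sigma_i(\X))$. Let each $g_i$ satisfy \textbf{A1}, and call $x>0$ a kink if it is a kink of at least one $g_i$.

Our proof used the equality of the penalties only once, when it ignored the order of the singular values of $\Z_t$ in (\ref{eq_diff}). For small $t$ we have $\sigma(\Z_t)=s-t\tilde a$, where $\tilde a$ is $a$ sorted increasingly within each block of equal $s_i$. So (\ref{eq_diff}) holds with $\Delta_i=g_i(\sigma_i(\Z_t+t\E_t))-g_i(s_i-t\tilde a_i)$. Nothing changes away from the kinks. On a block $B$ at a kink, we get $\Delta_i\geq tw_i\tilde a_i+o(t)$. Since $w$ is nondecreasing, the rearrangement inequality gives
\[
\sum_{i\in B}w_i\tilde a_i\geq\sum_{i\in B}w_ia_i=\sum_{i\in B}w_id_i,
\]
and (\ref{eq_goal}) follows as before. Hence Theorems \ref{thm_desc} and \ref{thm_stat} hold in this setting too. The truncated nuclear norm $\sum_{i>r}\sigma_i(\X)$ has linear $g_i$, so for it every accumulation point is Fr\'echet stationary.

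\section{Examples}\label{sec_ex}

Two examples with $m=n=1$ and $\mu>L=1$ show the limits of Theorem \ref{thm_stat}.

\subsection{Stationarity at a Kink}
Take $g(x)=\min(x,1)$, $f(x)=\frac12(x-\frac32)^2$ and $x^0=1$, with the weight $\frac12\in\partial g(1)$. Then $q_0(x)=\frac12(|x|-x)+\frac{\mu}{2}(x-1)^2$, so IRNN may stay at $1$ forever. However,
\[
F(1+u)-F(1)=-\tfrac12|u|+\tfrac12u^2\qquad\text{for } |u|\leq1.
\]
At $1$ the Fr\'echet subdifferential is empty, the limiting one is $\{-\frac12,\frac12\}$, and Clarke's is $[-\frac12,\frac12]$. Only the last contains $0$. The point is also a strict local maximum, so the words ``local minimum'' in the concluding section of \cite{lu14} should be read as ``stationary point''.

\subsection{The Weight at Zero}
Take $g(x)=x$, $f(x)=\frac12(x-2)^2$ and $x^0=0$. The weight $2$ satisfies (\ref{eq_super}) at $0$, but exceeds $g'(0)$. If it were allowed, we would have $q_0(x)=2(|x|-x)+\frac{\mu}{2}x^2$, and the iterates could stay at $0$ although $\partial F(0)=[-3,-1]$. The convention $\partial g(0)=\{g'(0)\}$ of \cite{lu14} therefore cannot be dropped.

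\section{Conclusions and Future Work}

Both convergence theorems for IRNN come from the inequality (\ref{eq_chain}). Testing it at the current iterate gives descent. Testing its limit near an accumulation point, with a backward step at the kinks, gives stationarity. The argument concerns accumulation points only, and gives neither convergence of the whole sequence nor a rate. It would be useful to know whether the backward step can be adapted to constrained problems, where the shifted point must remain feasible.

\end{document}
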